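# When Does a Prize Tuple Determine the Outcome of a Heterogeneous All-Pay Contest?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A prize tuple pays the winner of an all-pay contest according to his identity and his effort. Such tuples are designed for one intended equilibrium. We ask when the crowdsourcer can be sure that there is no other. We study independent types with priors $F_i$ on intervals $[0,\bar v_i]$, positive continuous densities, and type-independent effort costs. If every $F_i(v)/v$ is nonincreasing, then every right-continuous prize tuple that requires a positive minimum effort has at most one equilibrium, for any number of agents. The condition is sharp: for each prior that violates it, three agents with that prior have two equilibria under some continuous tuple with a minimum effort. Under the condition, any finite equilibrium profit can be secured, up to an arbitrarily small loss, in a unique equilibrium. The optimal tuple of Luo, Kanhere, Das and Tan has no minimum effort, and we find all of its equilibria for uniform types and quadratic cost. Up to four agents have exactly one. Five or more have a continuum, in which the intended equilibrium is the worst for the agents and the crowdsourcer's loss is unbounded.

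## I. Introduction

A crowdsourcer announces prizes, and the participants then decide how hard to work. Her profit forecast is reliable only if the prizes determine their decisions.

Luo, Kanhere, Das and Tan [1] proposed giving each participant his own prize function. They derived the profit-maximizing *prize tuple*. In its intended equilibrium each agent's strategy is independent of the other agents' priors, a property they call *strategy autonomy*, and profit grows linearly with the size of the crowd. Their Lemma 1 states that equilibrium is unique, with no restriction on the prize functions.

Prize functions, however, can rise, fall and peak at different efforts for different agents. Equilibrium efforts can then have atoms, gaps and disjoint supports, so comparing solutions of differential equations does not settle uniqueness. We therefore ask: *for which crowds does every prize tuple determine the outcome?*

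The **first contribution** is a uniqueness theorem for any number of heterogeneous agents (Theorem 1). In the model of Section III, it needs only that each $F_i(v)/v$ be nonincreasing and that prizes be withheld below some positive effort. All concave priors qualify, including the two used in the case study of [1]. The prizes need not be monotone or continuous, and mixed equilibria are allowed.

The **second contribution** is the converse (Theorem 2). Every prior that violates the condition admits multiple equilibria with three identical agents and a suitable continuous tuple with a minimum effort.

The **third contribution** is a profit guarantee. Under the same condition on the priors, insisting on a unique equilibrium costs the crowdsourcer an arbitrarily small amount (Proposition 2).

The **fourth contribution** shows why such a guarantee is needed. For the prize function in the scalability study of [1], uniqueness holds exactly when $n\le4$ (Theorem 3). For $n\ge5$ there are strictly monotone equilibria with arbitrarily negative profit, so the uniqueness claim of [1] fails as stated. Unbounded losses also occur with smooth heterogeneous priors and quadratic cost (Proposition 4).

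Section II discusses earlier work and Section III sets up the model. Section IV contains the general results, Section V treats the optimal tuple, and Section VI concludes.

## II. Related Work

### A. Prize functions and symmetric contests

Kaplan et al. [2] study effort-dependent rewards for symmetric agents. Cohen, Kaplan and Sela [3] optimize such rewards and find that they may decrease with effort. Chawla and Hartline [4] exclude asymmetric equilibria in a class of symmetric auctions that includes the fixed-prize all-pay auction. Our Proposition 3 is a small analogue of their result.

The extra equilibria in Section V are sustained by an unbounded prize. A similar mechanism operates in Bertrand competition with unbounded monopoly profit [5], [6].

### B. Asymmetric contests

For two agents, uniqueness was proved by Amann and Leininger [7] for a fixed prize, and by Lizzeri and Persico [8] for a broad class of auctions with a reserve price. Ding [9] recently solved the two-agent fixed-prize case without regularity assumptions on the priors. Under complete information, Betto and Thomas [10] prove uniqueness for two agents with effort-dependent rewards and note that it fails for more agents. For $n$-bidder first-price auctions, see Lebrun [11].

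The closest work on many-agent contests with private types is by Parreiras and Rubinchik [12]. They show that, even with a fixed prize, three heterogeneous agents can produce drop-outs and discontinuous strategies. To our recollection, the ratio $F(v)/v$ also enters their conditions for continuous strategies. We know of no earlier uniqueness theorem for many heterogeneous agents with arbitrary prize functions.

Our Lemma 1 is a form of the standard envelope argument [13]. Lemma 2 borrows the idea of differentiating absolute differences from the $L^1$ theory of conservation laws [14]. The functional to which we apply it appears to be new.

## III. The Model

There are $n\ge2$ agents with independent private types $v_i\in[0,\bar v_i]$. The c.d.f. $F_i$ may have an atom at zero. Apart from that atom, it has a density $f_i$ that is continuous and positive on $(0,\bar v_i)$.

Agent $i$ chooses an effort $b\ge0$ and bears the cost $c_i(b)$. The function $c_i$ is continuously differentiable and unbounded, with $c_i(0)=0$ and $c_i'>0$ on $(0,\infty)$. Zero effort means staying out. The highest positive effort wins, and ties are broken by any fixed, possibly random, rule.

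A *prize tuple* consists of right-continuous functions $Z_i:(0,\infty)\to[0,\infty)$. If agent $i$ wins with effort $b$, he receives $Z_i(b)$, which is worth $v_iZ_i(b)$ to him. The principal's profit is the expected total effort minus $\lambda>0$ times the expected prize. The valuation $h(v)Z$ of [1] corresponds to taking $h(v)$ as the type. We do not treat the general type-dependent costs allowed there.

A tuple has a *minimum effort* if all the $Z_i$ vanish on some interval $(0,r)$, where $r>0$.

A prior has *nonincreasing average density* (NAD) if $F_i(v)/v$ is nonincreasing on $(0,\bar v_i]$. Every concave $F_i$ has NAD. For $q\in(F_i(0),1]$, put
$$\theta_i(q)=1/F_i^{-1}(q),\qquad \kappa_i(q)=q\,\theta_i(q).$$
The function $\theta_i$ is strictly decreasing, is $C^1$ on $(F_i(0),1)$, and tends to infinity as $q\downarrow F_i(0)$. NAD says that $\kappa_i$ is nonincreasing.

## IV. Analysis

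We describe equilibria by their effort distributions (Lemma 1), compare any two of them (Lemma 2), and deduce uniqueness (Theorem 1). The converse and two further properties follow.

### A. Equilibrium strategy

**Definition 1 (Equilibrium).** An equilibrium is a profile of possibly mixed strategies in which almost every type of each agent plays a best response. Profiles that agree almost everywhere are identified.

Let $G_i$ be the c.d.f. of agent $i$'s effort, and let $W_i=\prod_{j\ne i}G_j$.

**Lemma 1.** *The c.d.f.s $G_1,\dots,G_n$ arise from an equilibrium if and only if the following hold.*

*(a) $G_i(b)>F_i(0)$ for $b>0$, and no two agents share an atom in $(0,\infty)$.*

*(b) There are constants $u_i\ge0$, with $u_i=0$ whenever $G_i(0)>F_i(0)$, such that*
$$T_i(b):=u_i+\int_0^b\theta_i(G_i(s))\,dc_i(s)\tag{1}$$
*is finite and*
$$Z_iW_i\le T_i\ \text{ on }(0,\infty),\quad\text{with equality } dG_i\text{-almost everywhere there.}\tag{2}$$

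*Every equilibrium is pure and nondecreasing in type, so the $G_i$ determine it.*

*Proof.* Take an equilibrium, and let $P_i(b)\le W_i(b)$ be the probability of winning with effort $b$. Divide the payoff of type $v>0$ by $v$ and write $t=1/v$. His optimal payoff becomes
$$U_i(t)=\sup_{b\ge0}\,[Z_i(b)P_i(b)-tc_i(b)],$$
where the bracket is zero at $b=0$. On $t>1/\bar v_i$, this function is finite, nonnegative, nonincreasing and convex. Set $u_i=U_i(\infty)$. If a positive type finds it optimal to stay out, then $u_i=0$.

If $b$ is optimal at $t$, then $-c_i(b)$ is a subgradient of $U_i$ at $t$. Hence almost every $t$ has a unique optimal effort $\beta(t)$, this effort is nonincreasing in $t$, and
$$U_i(t)=u_i+\int_t^\infty c_i(\beta(t'))\,dt'.$$
Finiteness forces $\beta(t)\to0$ as $t\to\infty$. Thus $G_i(b)>F_i(0)$ for $b>0$.

Up to null sets, $\beta(t)>s$ if and only if $t<\theta_i(G_i(s))$. Fubini's theorem and the monotonicity of $\theta_i(G_i(\cdot))$ give
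$$U_i(t)=u_i+\int_0^\infty\big(\theta_i(G_i)-t\big)^+dc_i=\sup_{b\ge0}\,[T_i(b)-tc_i(b)].\tag{3}$$

An agent can exert slightly more than $b$, so right-continuity gives $Z_i(b)W_i(b)-tc_i(b)\le U_i(t)$. Choose $t=\theta_i(G_i(b))$, approaching it from above if $G_i(b)=1$. The supremum in (3) is then attained at $b$, so $Z_iW_i\le T_i$.

At an optimal $b>0$, (3) also gives $Z_iP_i\ge T_i>0$. Therefore $Z_iW_i=T_i$ and $P_i=W_i$ there. A shared atom is impossible, because both agents would have to win the same ties with probability one.

Conversely, assume (a) and (b), and assign type $v$ the effort $\inf\{b\ge0:G_i(b)\ge F_i(v)\}$. By (1), this effort maximizes $vT_i(b)-c_i(b)$. By (a) and (b), almost every type earns that maximum and no deviation earns more. ∎

### B. Uniqueness

Consider two equilibria $(G_i,T_i)$ and $(\tilde G_i,\tilde T_i)$ of the same tuple. On $(0,\infty)$, define
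$$d_i=\ln\frac{\tilde G_i}{G_i},\qquad \tau_i=\ln\frac{\tilde T_i}{T_i},\qquad \sigma_i=\tau_i+d_i,\qquad D=\sum_i d_i,$$
and
$$L=|D|+\sum_i\big(|\tau_i|-|\sigma_i|\big).$$
On compact intervals, $\tau_i$ is absolutely continuous, and $d_i$ is right-continuous with bounded variation. We use $\operatorname{sgn}0=0$.

**Lemma 2.** *Suppose all priors have NAD. Then each function*
$$e_i:=(\operatorname{sgn}\tau_i-\operatorname{sgn}\sigma_i)\,\tau_i'$$
*is nonnegative almost everywhere, and for $0<a<a'$,*
$$L(a')-L(a)\ge\sum_i\int_a^{a'}e_i\,db.\tag{4}$$

*Proof.* By (1), almost everywhere,
$$\tau_i'=c_i'\left[\frac{\theta_i(\tilde G_i)}{\tilde T_i}-\frac{\theta_i(G_i)}{T_i}\right]
=\frac{c_i'}{G_iT_i}\Big[\kappa_i(\tilde G_i)e^{-\sigma_i}-\kappa_i(G_i)\Big].\tag{5}$$
If $\operatorname{sgn}\tau_i>\operatorname{sgn}\sigma_i$, then $\sigma_i\le0$ and $d_i<0$. NAD gives $\kappa_i(\tilde G_i)\ge\kappa_i(G_i)$, so $\tau_i'\ge0$. The opposite case is symmetric. Hence $e_i\ge0$.

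For (4), we use the chain rule for a right-continuous path $x$ of bounded variation and a $C^1$ function $\Psi$ [15, Thm. 3.96]:
$$\Psi(x(a'))-\Psi(x(a))=\int_{(a,a']}\Big(\int_0^1\nabla\Psi(x^t(b))\,dt\Big)\cdot dx(b),$$
where $x^t(b)=(1-t)x(b-)+tx(b)$.

Replace each absolute value in $L$ by $\Phi(z)=\sqrt{z^2+\epsilon^2}$. The increment of the resulting function over $(a,a']$ is
$$\sum_i\int_{(a,a']}\int_0^1\big[\Phi'(D^t)-\Phi'(\sigma_i^t)\big]dt\;\big(d\ln\tilde G_i-d\ln G_i\big)
+\sum_i\int_a^{a'}\big[\Phi'(\tau_i)-\Phi'(\sigma_i)\big]\tau_i'\,db.\tag{6}$$

We claim that the first sum is nonnegative. Since atoms are not shared within an equilibrium, Lemma 1 gives, for $d\tilde G_i$-almost every $b>0$,
$$\tilde T_i(b)=Z_i(b)\tilde W_i(b)=Z_i(b)\tilde W_i(b-),\qquad
T_i(b)\ge Z_i(b)W_i(b)\ge Z_i(b)W_i(b-).$$
Thus $D-\sigma_i=\ln(\tilde W_i/W_i)-\tau_i$ is nonnegative both at $b$ and at $b-$. It follows that $D^t\ge\sigma_i^t$ for all $t\in[0,1]$.

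Exchanging the equilibria gives $D^t\le\sigma_i^t$ for $dG_i$-almost every $b>0$. Since $\Phi'$ is increasing, the claim follows.

As $\epsilon\to0$, the second sum in (6) tends to the right side of (4) by dominated convergence. ∎

**Theorem 1.** *If all priors have NAD, then every prize tuple with a minimum effort has at most one equilibrium.*

*Proof.* Compare two equilibria. Nobody chooses an effort in $(0,r)$. On that interval $G_i$ is therefore a constant $q_i>F_i(0)$, so $u_i=0$ and $T_i=\theta_i(q_i)c_i$. The same holds in the second equilibrium. Consequently,
$$\sigma_i=\ln\frac{\kappa_i(\tilde q_i)}{\kappa_i(q_i)}\quad\text{on }(0,r).$$
NAD gives $\sigma_id_i\le0$ there, and so $|\tau_i|=|\sigma_i-d_i|=|\sigma_i|+|d_i|$. Thus
$$L=|D|+\sum_i|d_i|\ge0\quad\text{on }(0,r).$$

At the other end, $|L|\le2\sum_i|d_i|\to0$ as $b\to\infty$. By Lemma 2, $L$ is nondecreasing, so it vanishes identically. Hence $d_i=\tau_i=0$ on $(0,r)$, and $e_i=0$ almost everywhere.

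Suppose that $\tau_i$ is positive somewhere. Choose $a'>a\ge r$ with $\tau_i(a)=0$ and $\tau_i>0$ on $(a,a')$. Consider the points of this interval at which $\tau_i'>0$. At almost all of them, $e_i=0$ gives $\sigma_i>0$, and (5) gives $d_i<0$. Therefore
$$0<-d_i<\tau_i\tag{7}$$
at those points.

They accumulate at $a$, so right-continuity yields $G_i(a)=\tilde G_i(a)$. This common value is below $1$, since otherwise $d_i$ would vanish on $[a,\infty)$. Just to the right of $a$, both c.d.f.s therefore lie in a compact subinterval of $(F_i(0),1)$, on which $\theta_i$ is Lipschitz in $\ln q$. By (5) and (7), at almost every nearby point with $\tau_i'>0$,
$$\tau_i'\le\frac{c_i'}{\tilde T_i}\big[\theta_i(\tilde G_i)-\theta_i(G_i)\big]\le C|d_i|\le C\tau_i$$
for a constant $C$. The bound $\tau_i'\le C\tau_i$ is trivial where $\tau_i'\le0$. Gronwall's inequality and $\tau_i(a)=0$ now contradict $\tau_i>0$.

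By symmetry, $\tau_i\equiv0$. Differentiating (1) gives $G_i=\tilde G_i$ almost everywhere, hence everywhere. ∎

### C. Necessity of the condition

The next lemma lets us choose effort distributions first and prizes afterwards.

**Lemma 3.** *Let $B_1,\dots,B_n$ be disjoint finite subsets of $(0,\infty)$. Let $G_i$ and $\tilde G_i$ be supported on $\{0\}\cup B_i$, each with mass greater than $F_i(0)$ at zero. Define $T_i$ and $\tilde T_i$ by (1) with zero constants. Suppose that*
$$\tilde T_i/T_i=\tilde W_i/W_i\quad\text{on }B_i,\text{ for every }i.\tag{8}$$
*Then both profiles are equilibria of one continuous, compactly supported tuple with a minimum effort.*

*Proof.* Choose a continuous $\chi_i:(0,\infty)\to[0,1]$ that equals $1$ on $B_i$ and has compact support disjoint from the other sets $B_j$. Put
$$Z_i=\chi_i\min\{T_i/W_i,\ \tilde T_i/\tilde W_i\}.$$
This function is continuous, and both profiles satisfy Lemma 1. ∎

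**Theorem 2.** *Let $F$ be any prior that violates NAD, and let $c$ be any cost function. For three agents with prior $F$ and cost $c$, some continuous, compactly supported tuple with a minimum effort has at least two equilibria.*

The idea is to give agent 1 one low effort and one high effort. We arrange that when he chooses the high effort less often, his rivals are *more* likely to both stay out. This makes his low effort more attractive and sustains the change.

*Proof.* Since NAD fails, some $q^*\in(F(0),1)$ has
$$\eta:=-q^*\theta'(q^*)/\theta(q^*)\in(0,1).$$
Choose an even $m$ with $\eta^{-m}(1-\eta)>2$.

*Agents 2 and 3.* Take efforts $0<x_1<\dots<x_m$, and set $x_{-1}=x_0=0$. Give the odd-numbered efforts to agent 2 and the even-numbered ones to agent 3.

In the first profile, the owner of $x_k$ has c.d.f. $q_k$ on $[x_{k-2},x_k)$. In the second profile he has $q_ke^{y_k}$ there. Each c.d.f. equals $1$ from its owner's last effort onward, so we set $y_{m+1}=0$. On $[x_1,x_m]$, agent 1's two c.d.f.s will be constants $p$ and $pe^\delta$, where $p\in(F(0),1)$ is fixed.

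For the owner of $x_k$, we have $\tilde W(x_k)/W(x_k)=e^{\delta+y_{k+1}}$. Using his function $T$, put $\gamma_k=T(x_{k-2})/T(x_k)$, so that $\gamma_1=\gamma_2=0$. By (1) and induction on $k$, condition (8) for agents 2 and 3 is equivalent to
$$e^{\delta+y_{k+1}}=\gamma_ke^{\delta+y_{k-1}}+(1-\gamma_k)\frac{\theta(q_ke^{y_k})}{\theta(q_k)},\qquad k=1,\dots,m.\tag{9}$$

This system holds at $\delta=0$, $y=0$. For the limiting parameters $\gamma_k=0$ and $q_k=q^*$, its linearization in $\delta$ is the nonsingular triangular system $1+\dot y_{k+1}=-\eta\dot y_k$. The solution satisfies
$$\dot y_k=\frac{(-1/\eta)^{m+1-k}-1}{1+\eta},\qquad
\dot y_1+\dot y_2=\frac{\eta^{-m}(1-\eta)-2}{1+\eta}>0.$$

Nonsingularity and this inequality persist for nearby parameters. Fix $q_1<\dots<q_m$ close to $q^*$. Then choose the $x_k$ successively, so far apart that all $\gamma_k$ are small. By the implicit function theorem, (9) has a solution with $\delta>0$ and $E:=y_1+y_2>0$. We take $\delta$ so small that $pe^\delta<1$ and the numbers $q_ke^{y_k}$ are still increasing and in $(F(0),1)$.

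*Agent 1.* Fix $\ell\in(0,x_1)$, and give agent 1 the efforts $\ell$ and $h>x_m$. His two c.d.f.s equal $s$ and $\tilde s$ below $\ell$, equal $p$ and $pe^\delta$ on $[\ell,h)$, and equal $1$ afterwards. We have $\tilde W_1/W_1=e^E$ at $\ell$ and $\tilde W_1/W_1=1$ at $h$. So (8) requires
$$\theta(\tilde s)=e^E\theta(s),\qquad
(e^E-1)\,\theta(s)\,c(\ell)=\big[\theta(p)-\theta(pe^\delta)\big]\big[c(h)-c(\ell)\big].$$
Choose $s\in(F(0),p)$ close to $F(0)$. Then $\theta(s)$ is large, and the second equation has a solution $h>x_m$. The first has a solution $\tilde s\in(F(0),s)$. Lemma 3 completes the proof. ∎

Thus a prior $F$ has NAD *if and only if* every tuple with a minimum effort, played by any number of agents with prior $F$, has at most one equilibrium.

### D. Qualitative properties

#### 1) Existence

**Proposition 1.** *A continuous tuple with a minimum effort and with $Z_i(b)/c_i(b)\to0$ as $b\to\infty$ has an equilibrium. Under NAD it has exactly one.*

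*Proof.* Choose $\bar b>r$ with $\bar v_iZ_i<c_i$ on $[\bar b,\infty)$ for all $i$. Restrict the agents to zero and to disjoint finite grids in $[r,\bar b]$ of mesh at most $1/k$. Almost every type has a unique best response, so the best-response map on effort distributions is continuous. Brouwer's theorem gives an equilibrium $G^k$ of the restricted game.

Since $Z_i/c_i$ is bounded, all types below a fixed positive level stay out. The proof of Lemma 1 gives (2) on the grids, with $u_i=0$. Pass to a subsequence on which $G_i^k\to G_i$ weakly. Then $G_i^k(0)\to G_i(0)>F_i(0)$, and $T_i^k\to T_i$ uniformly on $[0,\bar b]$.

In the limit, $Z_iW_i\le T_i$ at the continuity points in $[r,\bar b)$, and hence throughout that interval by right-continuity. The inequality also holds below $r$, where $Z_i=0$, and from $\bar b$ onward, because $T_i\ge c_i/\bar v_i$.

On $[r,\bar b]$, put $\psi_i=\min\{2,T_i/Z_i\}$ and define $\psi_i^k$ likewise. These functions are continuous, $\psi_i^k\to\psi_i$ uniformly, and $\psi_i^k=W_i^k$ at the efforts chosen in $G_i^k$. Summing winning probabilities and taking limits gives
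$$1-\prod_jG_j(0)=\sum_i\int_{[r,\bar b]}\psi_i\,dG_i\ \ge\ \sum_i\int_{[r,\bar b]}W_i\,dG_i.$$
The last sum is the expected number of agents who have the highest positive effort. It is at least the left side, and strictly larger if an atom is shared. Hence no atom is shared, and $\psi_i=W_i$ holds $dG_i$-almost everywhere on $[r,\bar b]$. Lemma 1 gives existence, and Theorem 1 gives uniqueness. ∎

#### 2) Guaranteed profit

**Proposition 2.** *Suppose all priors have NAD. Take any equilibrium of any tuple, with finite expected efforts and prizes and with profit $\pi$. For every $\epsilon>0$, some bounded continuous tuple has a unique equilibrium, and its profit is at least $\pi-\epsilon$.*

*Proof.* By Lemma 1 and Fubini's theorem, agent $i$'s expected prize is
$$\int_{(0,\infty)}T_i\,dG_i\ \ge\ \int_0^\infty(1-G_i)\,\theta_i(G_i)\,dc_i,\tag{10}$$
with equality when $u_i=0$.

Choose disjoint finite sets $B_i\subset(0,\infty)$, and round each agent's effort down to $\{0\}\cup B_i$. Sufficiently fine and long grids lose at most $\epsilon$ of expected total effort. The new c.d.f.s satisfy $\hat G_i\ge G_i$ and $\hat G_i(0)>F_i(0)$.

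Lemma 3, with both profiles equal to $\hat G$, makes $\hat G$ an equilibrium. It is unique by Theorem 1. Since $(1-q)\theta_i(q)$ is decreasing, (10) shows that expected prizes have not increased. ∎

Applied to the optimum of [1], this makes the autonomous strategies, after rounding, the only equilibrium.

## V. Case Study

We now examine the optimal tuple without modification. The scalability study of [1] has $n$ agents with uniform types on $[0,1]$ and cost $c(b)=b^2$. Writing $w=\sqrt{2\lambda b}$, its prize function is
$$Z(b)=\frac{w^{4-n}}{3\lambda^2}.\tag{11}$$
The intended strategy is $b=v^2/(2\lambda)$, and its profit is $n/(12\lambda)$.

### A. Reduction to symmetric equilibria

**Proposition 3.** *With uniform priors on $[0,1]$, a common cost and a common prize function, every equilibrium is symmetric and has no atom in $(0,\infty)$.*

*Proof.* Here $\theta(q)=1/q$. Put $S_i=G_iT_i$. Lemma 1 gives $S_i(0+)=G_i(0)u_i=0$, so
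$$S_i(b)-c(b)=\int_{(0,b]}T_i\,dG_i.$$
Moreover, $S_i\ge Z\prod_kG_k$, with equality $dG_i$-almost everywhere on $(0,\infty)$.

Fix $b$ and another agent $j$. At any point $s\le b$ where this equality holds,
$$S_i(s)-c(s)\le S_j(s)-c(s)\le S_j(b)-c(b).$$
If $G_i$ has mass in $(0,b]$, we can choose such points with $G_i(b)-G_i(s)\to0$, which gives $S_i(b)\le S_j(b)$. Otherwise $S_i(b)=c(b)\le S_j(b)$.

All the $S_i$ are therefore equal. Since $(\ln T_i)'=c'/S_i$, the ratios $T_i/T_j$ are constant, and so are the ratios $G_i/G_j$. The latter tend to $1$. Finally, any positive atom would be shared, which Lemma 1 excludes. ∎

### B. Agent strategies and principal's profit

Put $\alpha=n(n-4)/(n-1)$. For $K\ge0$ and $b>0$, define
$$H_K(b)=\min\big\{1,\ (w^n+Kw^\alpha)^{1/n}\big\}.$$
The intended equilibrium has effort distribution $H_0$.

**Theorem 3.** *Consider uniform types, quadratic cost and the prize (11).*

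*(a) If $2\le n\le4$, the intended equilibrium is the only one.*

*(b) If $n\ge5$, the equilibria are exactly the symmetric profiles $H_K$ with $K\ge0$. All are strictly increasing in type. The payoff of every type in $(0,1)$ increases strictly with $K$, and profit tends to $-\infty$ as $K\to\infty$.*

*Proof.* *The listed profiles are equilibria.* Suppose $K=0$ or $n\ge5$. Then $H_K$ rises continuously and strictly from $0$ to $1$ on an interval $[0,\bar b_K]$. On this interval,
$$T_K:=ZH_K^{n-1}=\frac{(w^{n-\alpha}+K)^{(n-1)/n}}{3\lambda^2}.$$
Since $n-\alpha=3n/(n-1)$, differentiation gives $H_K\,dT_K/dw=w^3/\lambda^2=dc/dw$. Thus (1) holds with
$$u=K^{(n-1)/n}/(3\lambda^2).\tag{12}$$

Extend $T_K$ beyond $\bar b_K$ by (1). If $n\ge4$, then $Z$ is nonincreasing, so $Z\le T_K$ there. If $n\le3$ and $w\ge1$, then
$$\lambda^2Z\le \frac{w^2}{3}\le\frac13+\frac{w^4-1}{4}=\lambda^2T_0.$$
Lemma 1 applies.

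*There are no others.* By Proposition 3, any equilibrium has a common c.d.f. $H$, continuous on $(0,\infty)$, and a common function $T$ with constant $u$.

If $u>0$, then $H(0)=0$, and $T=ZH^{n-1}$ along a sequence $b\downarrow0$. For $n\le4$ this is impossible, because $Z$ is bounded near zero. So, for every $n$, one of the listed profiles $H_K$ has the same constant $u$, by (12). The difference $\Delta=T-T_K$ satisfies
$$\Delta(0)=0,\qquad \Delta'=c'\,(1/H-1/H_K).\tag{13}$$

Suppose $\Delta$ is positive somewhere. Then some $a$ has $\Delta(a)>0$ and $H(a)<H_K(a)$. Let $a'$ be the last point with $H(a')=H(a)$. By (13), $\Delta(a')>0$, so at $a'$,
$$ZH^{n-1}\le ZH_K^{n-1}\le T_K<T.$$
By continuity and (2), $H$ has no mass just to the right of $a'$. This contradicts the choice of $a'$.

Hence $T\le T_K$. On $(0,\bar b_K]$, this gives $ZH^{n-1}\le T\le ZH_K^{n-1}$, so $H\le H_K$ everywhere. Now (13) gives $\Delta\ge0$. Thus $\Delta=0$ and $H=H_K$.

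*Payoffs.* Under $H_K$, a type $v\in(0,1)$ chooses the effort at which $H_K=v$. Raising $K$ strictly raises his winning probability at that effort, and hence his optimal payoff.

Finally, total effort is at most $n\bar b_K$, and the prize paid is at least $Z(\bar b_K)$. As $K\to\infty$, we have $\bar b_K\to0$ and $Z(\bar b_K)\to\infty$. ∎

### C. Results

#### 1) The loss and its repair

Take $n=5$, and choose $K\approx2.3$ so that the top effort corresponds to $w=1/2$. The intended profit is $5/(12\lambda)$. The profit in this equilibrium is at most
$$\frac5{8\lambda}-\frac2{3\lambda}=-\frac1{24\lambda}.$$

A minimum effort removes the risk for every $n$. Fix $a\in(0,1)$ and offer
$$Z^a(b)=\frac{4w^3-a^3}{12\lambda^2w^{n-1}}\qquad\text{for }a\le w\le1,$$
with no prize for $w<a$ and the prize held constant for $w\ge1$. The profile $G_i=\min\{1,\max\{a,w\}\}$ satisfies Lemma 1, with $T_i=(4w^3-a^3)/(12\lambda^2)$ for $a\le w\le1$. By Theorem 1, it is the only equilibrium.

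Types above $a$ keep their intended strategy, and the profit is
$$n\int_a^1\Big(\frac{w^2}{2\lambda}-\frac{4w^3-a^3}{12\lambda}\Big)dw=\frac{n}{12\lambda}(1-a^3).$$
For example, $a=0.2$ guarantees $99.2\%$ of the intended profit for every crowd size.

#### 2) Heterogeneous crowds

Unbounded losses do not depend on identical priors.

**Proposition 4.** *Let $n\ge5$ and $c_i(b)=b^2$. Let each $F_i$ be atomless, with a positive $C^1$ density on $[0,1]$. Suppose the optimal effort rules of [1],*
$$\beta_i(v)=\frac{v^2}{2\lambda\,\big(v+(1-F_i(v))/f_i(v)\big)},$$
*are strictly increasing. Under the optimal tuple of [1], held constant above the top effort $1/(2\lambda)$, equilibrium profit is unbounded below.*

*Proof.* Let $G_i^*$ be the intended effort distributions. Integration by parts shows that the tuple in [1, Thm. 1] is $Z_i=T_i^*/W_i^*$, with $u_i=0$.

Near zero, $G_j^*$ is a $C^1$ function of $\sqrt b$ with positive derivative, and $T_i^{*\prime}$ is asymptotic to a positive multiple of $\sqrt b$. The elasticities of $G_j^*$ and $T_i^*$ therefore tend to $1/2$ and $3/2$. Consequently,
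$$-bZ_i'/Z_i\to\mu:=(n-4)/2>0\quad\text{as }b\downarrow0.$$
In particular $Z_i(0+)=\infty$, and for small $\bar b$ we have $Z_i\le Z_i(\bar b)$ on $[\bar b,\infty)$.

Extend $\theta_i$ constantly beyond $1$, and solve the following system backward from a small $\bar b$:
$$T_i'=2b\,\theta_i(G_i),\qquad T_i(\bar b)=Z_i(\bar b),\qquad
G_i:=\frac{Z_i}{T_i}\prod_j\Big(\frac{T_j}{Z_j}\Big)^{1/(n-1)}.$$
This definition ensures $Z_iW_i=T_i$ and $G_i(\bar b)=1$. With $\xi_j=bT_j'/T_j-bZ_j'/Z_j$, we have
$$\frac{bG_i'}{G_i}=\frac1{n-1}\sum_j\xi_j-\xi_i.$$

Suppose $|\xi_j-\mu|\le1/48$ on $[b,\bar b]$ for all $j$. Since $\mu/(n-1)\in[1/8,1/2)$, the elasticity of $G_i$ lies in $[1/16,1]$ there. Hence
$$b/\bar b\le G_i(b)\le(b/\bar b)^{1/16}.$$
Let $C$ bound all the densities, so that $\theta_i(q)\le C/q$ for $q\le1$. Then $T_i'\le2C\bar b$, and
$$T_i\ge Z_i(\bar b)-2C\bar b^2,\qquad 0\le\frac{bT_i'}{T_i}\le\frac{2C\bar b^2}{Z_i(\bar b)-2C\bar b^2}.$$

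For sufficiently small $\bar b$, these estimates improve the assumed bound to $|\xi_j-\mu|\le1/96$. They also hold at $b=\bar b$. By continuation, the solution and all the bounds extend to $(0,\bar b]$.

Each $G_i$ is thus a continuous c.d.f. with $G_i(0)=0$. Lemma 1 applies with $u_i=T_i(0+)>0$. The profit of this equilibrium is at most $n\bar b-\lambda\min_iZ_i(\bar b)$, which tends to $-\infty$ as $\bar b\to0$. ∎

## VI. Conclusion

In the model studied here, nonincreasing average density is the exact condition on a common prior under which every prize tuple with a minimum effort has at most one equilibrium, for every crowd size. It remains sufficient when priors and costs differ across agents. For such crowds, the optimal profit can be approached without relying on the agents to select an equilibrium. The unmodified optimal tuple offers no such assurance: in the quadratic-cost settings of Section V, five agents suffice for unbounded losses.

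Two questions remain open here. One is whether, under NAD, bounded prizes can replace the minimum effort in Theorem 1. The other is whether the guarantee of Proposition 2 holds without NAD.

## References

[1] T. Luo, S. S. Kanhere, S. K. Das and H.-P. Tan, "Optimal prizes for all-pay contests in heterogeneous crowdsourcing," *Proc. IEEE MASS*, 2014, pp. 136–144; arXiv:1812.04848.

[2] T. Kaplan, I. Luski, A. Sela and D. Wettstein, "All-pay auctions with variable rewards," *Journal of Industrial Economics*, vol. 50, 2002.

[3] C. Cohen, T. Kaplan and A. Sela, "Optimal rewards in contests," *RAND Journal of Economics*, vol. 39, 2008.

[4] S. Chawla and J. Hartline, "Auctions with unique equilibria," *Proc. ACM EC*, 2013.

[5] M. Baye and J. Morgan, "A folk theorem for one-shot Bertrand games," *Economics Letters*, vol. 65, 1999.

[6] T. Kaplan and D. Wettstein, "The possibility of mixed-strategy equilibria with constant-returns-to-scale technology under Bertrand competition," *Spanish Economic Review*, vol. 2, 2000.

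[7] E. Amann and W. Leininger, "Asymmetric all-pay auctions with incomplete information: The two-player case," *Games and Economic Behavior*, vol. 14, 1996.

[8] A. Lizzeri and N. Persico, "Uniqueness and existence of equilibrium in auctions with a reserve price," *Games and Economic Behavior*, vol. 30, 2000.

[9] Y. Ding, "An explicit solution for the two-bidder all-pay auction with arbitrary type distributions," arXiv:2609.14041, 2026.

[10] M. Betto and M. W. Thomas, "Asymmetric all-pay auctions with spillovers," *Theoretical Economics*, vol. 19, 2024, pp. 169–206.

[11] B. Lebrun, "First price auctions in the asymmetric N bidder case," *International Economic Review*, vol. 40, 1999.

[12] S. O. Parreiras and A. Rubinchik, "Contests with three or more heterogeneous agents," *Games and Economic Behavior*, vol. 68, 2010, pp. 703–715.

[13] R. Myerson, "Optimal auction design," *Mathematics of Operations Research*, vol. 6, 1981.

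[14] S. N. Kruzhkov, "First order quasilinear equations in several independent variables," *Mathematics of the USSR-Sbornik*, vol. 10, 1970.

[15] L. Ambrosio, N. Fusco and D. Pallara, *Functions of Bounded Variation and Free Discontinuity Problems*. Oxford University Press, 2000.
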